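\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\bt}{\bar{\tau}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
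\newcommand{\Nsw}{N_{\mathrm{switch}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Low Switching Cost with Unknown Misspecification:\\ Separating Inherent Bellman Error from Bellman Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reinforcement learning agent that can seldom change its policy is also seldom told how accurate its features are. Qiao, Yin and Wang (2023) showed that if the inherent Bellman error $\cI$ is known, then $O(\sum_h d_h\log K)$ policy switches suffice for regret $\tO(\sum_h d_h\sqrt K+\sum_h\sqrt{d_h}\,\cI K)$. Here $K$ is the number of episodes and $d_h$ is the feature dimension at layer $h$. We attain the same regret without knowing $\cI$ and with $O(\sum_h d_h(\log\log K+\log d_h))$ switches, which is optimal for deterministic policies when $K$ is large. The same algorithm works with no completeness assumption if the average Bellman errors have approximately low rank. It then uses $O(\sum_h d_h\log K/\log\log K)$ switches, and we prove that this exponentially larger cost is unavoidable. With Bellman rank $d$ and horizon $H$, regret $R\sqrt K$ takes $\Theta(dH\log K/\log R)$ deployments of deterministic policies for $\mathrm{poly}(d,H,\log K)\le R\le K^{1/4}$. The lower bound holds with a fixed initial state and a class that is closed under Bellman backups.
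\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Putting a new policy into service can cost far more than collecting another trajectory with the old one. A treatment protocol has to be approved again, and a recommender has to be retrained and retested. The \emph{global switching cost} of \citet{bai} counts these deployments. In such applications the value function is approximated, and the designer rarely knows how good the approximation is. Trying several guesses for the error spends the very resource that is scarce.

For linear value functions with inherent Bellman error at most $\cI$, the best guarantee we know of is Theorem 4.1 of \citet{source}. Their algorithm takes $\cI$ as an input, switches $O(\sum_h d_h\log K)$ times, and has regret
\begin{equation}\label{eq:target}
\tO\Big(\sum_{h=1}^H d_h\sqrt K+\sum_{h=1}^H\sqrt{d_h}\,\cI K\Big).
\end{equation}
Three questions remain. Must $\cI$ be known? Is the factor $\log K$ necessary, given that the known lower bound has only $\log\log K$ \citep{qw}? And what is the switching cost in more general models, as \citet{source} ask in their conclusion?

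\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textit{Result} & \textit{Setting} & \textit{Error level} & \textit{Switching cost}\\
\hline
\citet{source} & Low IBE & known & $O(dH\log K)$\\
\textbf{Theorem \ref{thm:main}} & Low IBE & unknown & $O(dH(\log\log K+\log d))$\\
\textbf{Theorem \ref{thm:rank}} & Low Bellman rank & unknown & $O(dH\log K/\log\log K)$\\
\hline
Lower bound of \citet{qw} & Linear MDP & zero & $\Omega(dH\log\log K)$\\
\textbf{Lower bound (Theorem \ref{thm:lower})} & Low Bellman rank & zero & $\Omega(dH\log K/\log\log K)$\\
\hline
\end{tabular}
\caption{Switching cost of deterministic policies when $d_h=d$. IBE stands for inherent Bellman error. All three upper bounds come with regret of the form \eqref{eq:target}, the third for classes with log covering number $\tO(d)$ per layer. The lower bounds apply to algorithms with regret $\tO(\sqrt K)$, for fixed $d,H$ and large $K$.}
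\end{table}

\noindent\textbf{Our contributions.} We address the three questions with one algorithm and one lower bound.
\begin{itemize}
\item Under low inherent Bellman error, Algorithm \ref{alg} achieves \eqref{eq:target} with no information about $\cI$ and with $O(\sum_h d_h(\log\log K+\log d_h))$ switches (Theorem \ref{thm:main}). If $\sqrt K$ is relaxed to $K^{1/2+c}$, the number of switches does not depend on $K$, and the misspecification term is unchanged (Corollary \ref{cor:const}).
\item The algorithm does not need linearity or completeness. If the average Bellman errors at layer $h$ are close to a matrix of rank $d_h$, it has regret of the same form with $O(\sum_h d_h\log K/\log\log K)$ switches. The distance to low rank is again unknown (Theorem \ref{thm:rank}).
\item We prove a matching lower bound for low Bellman rank (Theorem \ref{thm:lower}). Hence the doubly logarithmic rate cannot follow from low Bellman rank and closure under backups alone. We isolate the further property of linear classes that yields it.
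\end{itemize}

\subsection{Related works}

Switching when a determinant doubles goes back to \citet{abbasi}. The rule gives $O(dH\log K)$ switches in linear MDPs \citep{gao,wang}, and \citet{source} combined it with ELEANOR \citep{eleanor}. Raising the determinant ratio, as \citet{wang} do, saves a factor $\log\log K$ at a polylogarithmic cost in regret. \citet{kong}, \citet{xiong} and \citet{zhao} treat nonlinear classes under completeness assumptions. Their bounds involve eluder-type dimensions, which for linear classes are themselves of order $d\log K$.

Doubly logarithmic rates are known for bandits \citep{cds,perchet}, for linear bandits with stochastic contexts \citep{ruan}, and for tabular MDPs \citep{apeve,zhang}. Our count of switches uses the square-root recursion behind those results. \citet{ruan} also prove a lower bound of the same shape as Theorem \ref{thm:lower}, using adversarial contexts of geometrically growing scale. We borrow the idea of growing scales, but produce them inside one fixed MDP. Adaptation to unknown misspecification has been studied for bandits \citep{lsw,foster} and for linear MDPs \citep{vial}.

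Our algorithm builds on several earlier ideas. Average Bellman errors, their telescoping identity and the use of a volume argument are from \citet{olive}. Constraining their sum of squares is from \citet{du}. \citet{dong} let the observed error of a policy determine how long it runs, and obtain $\sqrt K$ regret for V-type Bellman rank with polynomial dependence on the number of actions. Perturbing one layer of a linear value function and backing it up is used for exploration by \citet{francis}. What we add is planning by disputes, the rule that assigns data to layers, and the counting argument based on reflection.

\section{Problem setup}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The notation $O$ hides absolute constants, and $\tO$ also hides powers of the logarithms of $K$, $H$, $d_h$ and $1/\delta$. Throughout, $K\ge16$, $\delta\in(0,1)$ and $D=\sum_{h=1}^H d_h$.

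\noindent\textbf{Markov decision processes.} The model is that of \citet{source}. An episode starts at a fixed state $s_1$ and lasts $H$ steps, with unknown transitions $P_h$ and random rewards $r_h\in[0,1]$. The return $G=\sum_h r_h$ and the optimal action values $Q_h^\star(s,a)$ lie in $[0,1]$. We write $J(\pi)=\E_\pi[G]$ and $V^\star=\max_\pi J(\pi)$. The Bellman operator is
\[
(\cT_hQ)(s,a)=\E\big[r_h+\max_{a'}Q(s_{h+1},a')\mid s_h=s,\ a_h=a\big].
\]

\noindent\textbf{Regret and switching cost.} In episode $k$ the learner deploys a deterministic Markov policy $\pi_k$. We measure
\[
\Reg(K)=\sum_{k=1}^K\big(V^\star-J(\pi_k)\big),\qquad \Nsw=\sum_{k=1}^{K-1}\one\{\pi_k\ne\pi_{k+1}\}.
\]

\noindent\textbf{Hypotheses and average Bellman errors.} A hypothesis is a tuple $f=(f_1,\dots,f_H)$ of state-action functions with $|f_h|\le3$, together with a deterministic greedy policy $\pi_f$. We set $f_{H+1}=0$ and $v(f)=\max_af_1(s_1,a)$. For $f,g$ in a class $\cF$, define
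\[
z_h(f)=f_h(s_h,a_h)-r_h-\max_af_{h+1}(s_{h+1},a)\in[-7,7],\qquad \cE_h(g,f)=\E_{\pi_g}[z_h(f)].
\]
On every trajectory, $\sum_hz_h(f)=v(f)-G-\sum_h(\max_af_h(s_h,a)-f_h(s_h,a_h))$. Therefore
\begin{equation}\label{eq:tele}
\sum_{h=1}^H\cE_h(g,f)\le v(f)-J(\pi_g),\qquad\text{with equality if }g=f.
\end{equation}
We measure the size of $\cF$ by numbers $\ell_h\ge0$ and their sum $L=\sum_h\ell_h$. For each $h$ we require a subset of $\cF$ of size at most $e^{\ell_h}$ that contains, for every $f\in\cF$, some $f'$ with $|z_h(f)-z_h(f')|\le1/K$ on all trajectories.

\subsection{Low inherent Bellman error}

The learner knows feature maps $\phi_h(s,a)\in\mathbb R^{d_h}$. Write $Q_h(\theta)=\phi_h^\top\theta$ and $\cB_h=\{\theta:\|Q_h(\theta)\|_\infty\le1\}$, with $\cB_{H+1}=\{0\}$ and $d_{H+1}=0$. We keep the normalization of \citet{eleanor} and \citet{source}: $\|\phi_h(s,a)\|_2\le1$, and $\|\theta\|_2\le\sqrt{d_h}$ on $\cB_h$.

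\begin{definition}[\citealp{eleanor}]
The inherent Bellman error is
\[
\cI=\max_{h\in[H]}\ \sup_{\theta'\in\cB_{h+1}}\ \inf_{\theta\in\cB_h}\|Q_h(\theta)-\cT_hQ_{h+1}(\theta')\|_\infty .
\]
\end{definition}

We run our algorithm on the enlarged class
\[
\cF_{\rm lin}=\{(Q_1(\theta_1),\dots,Q_H(\theta_H)):\theta_h\in3\cB_h\text{ for all }h\}.
\]
The factor $3$ leaves room to perturb a good hypothesis in either direction. The set $3\cB_h$ contains a Euclidean $1/(2K)$-net of size at most $(1+12K\sqrt{d_h})^{d_h}$, and $z_h$ is $1$-Lipschitz in each of $\theta_h$ and $\theta_{h+1}$. So we may take $\ell_h=\tO(d_h+d_{h+1})$ and $L=\tO(D)$.

\section{Main algorithm}

Algorithm \ref{alg} runs in epochs and uses one policy per epoch. Since it does not know how much error to tolerate, it keeps a confidence set for every tolerance at once.

\noindent\textbf{Parameters.} There are two tuning parameters, $\rho\in[12,K]$ and $\kappa\in[2,K]$. Define
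\begin{gather*}
M_h=1+\lfloor d_h\log_\rho(1+K^2)\rfloor,\qquad M=\sum_hM_h,\qquad \Xi=\sum_h\sqrt{M_h},\qquad\lambda=1+\ln H,\\
b_h=44\sqrt{M_h\ln(20K^2H/\delta)+\ell_h},\qquad b=\Big(\sum_hb_h^2\Big)^{1/2},\\
B=\kappa\rho b\sqrt{\lambda K/M},\qquad\varepsilon=64BM/K,\qquad\sigma=\varepsilon/\kappa^2,\\
\omega_{h,m}=\frac18\Big(\frac{b_h}{b\sqrt{\lambda m}}+\frac{\sqrt{M_h}}{\Xi}+\frac1{m^2}\Big)\qquad(h,m\in[H]).
\end{gather*}
Here $M_h$ limits the number of data sets stored at layer $h$, and $B$ is the regret we are willing to pay for storing one. The target accuracy is $\varepsilon$. None of these quantities involves $\cI$.

\noindent\textbf{Confidence sets.} Epoch $j$ produces an error estimate $\hD_j$, an integer $m_j$, and a block of trajectories called its \emph{audit}. Let $\hE_{h,j}(f)$ be the average of $z_h(f)$ over that audit. Each layer keeps a list $\cJ_h$ of epochs, and we write $\hE_h(f)=(\hE_{h,j}(f))_{j\in\cJ_h}$. A \emph{level} is a number $\tau\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. For a vector $e$ indexed by $\cJ_h$, set
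\begin{equation}\label{eq:conf}
\|e\|_{h,\tau}^2=\sum_{j\in\cJ_h}\Bigg(\frac{\rho\,e_j}{\omega_{h,m_j}\max\{\tau,(\sigma\hD_j)^{1/2}\}}\Bigg)^2,\qquad
\cC(\tau)=\big\{f\in\cF:\|\hE_h(f)\|_{h,\tau}\le2\ \ \forall h\big\}.
\end{equation}
The set $\cC(\tau)$ grows with $\tau$, equals $\cF$ for large $\tau$, and shrinks as the lists grow.

\begin{definition}[Dispute]
A pair $f,g\in\cC(\tau)$ disputes the level $\tau$ if $v(f)-v(g)\ge2\tau$.
\end{definition}

Only finitely many levels can be disputed, because $|v|\le3$.

\begin{algorithm}[t]
\caption{Dispute-and-Audit (halts as soon as $K$ episodes have been played)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K$, $\delta$, class $\cF$, numbers $(d_h,\ell_h)_{h\in[H]}$, parameters $\rho,\kappa$, switching budget $N\ge1$.
\STATE \textbf{Initialize}: $\cJ_h=\emptyset$ for all $h\in[H]$.
\FOR{$i=1,\dots,N$}
\STATE \textbf{Plan.} If some level is disputed, let $\tau_i$ be the largest one and $(f_i,g_i)$ a pair disputing it. Otherwise let $\tau_i$ be the smallest level with $\cC(\tau_i)\ne\emptyset$, and pick $f_i=g_i\in\cC(\tau_i)$.
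\STATE \textbf{Wait.} Deploy $\pi_{f_i}$ and observe returns $G_1,G_2,\dots$ until the first $n$ with
\[
Z_i(n):=\max\Big\{\sum_{t\le n}(v(f_i)-G_t),\ \sum_{t\le n}(G_t-v(g_i))\Big\}\ge B+n\varepsilon.
\]
\STATE Set $\hD_i=Z_i(n)/n$. Set $u_i=f_i$ if the first sum attains the maximum, and $u_i=g_i$ otherwise.
\FOR{$m=1,\dots,H$}
\STATE \textbf{Audit.} Keep deploying $\pi_{f_i}$ until the audit, which begins after the wait, contains $\lceil mB/\hD_i\rceil$ episodes. Let $S_m=\{h:|\hE_{h,i}(u_i)|\ge\omega_{h,m}\hD_i\}$.
\STATE If $|S_m|\ge m$, set $m_i=m$, append $i$ to $\cJ_h$ for exactly $m$ layers $h\in S_m$, and end the audit.
\ENDFOR
\STATE If $|\cJ_h|=M_h$ for some $h$, leave the loop.
\ENDFOR
\STATE \textbf{Commit.} For all remaining episodes deploy $\pi_{f_j}$, where $j$ minimizes $\hD_j$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{About disputes.} Suppose that $(f,g)$ disputes $\tau$ and we deploy $\pi_f$. Then $J(\pi_f)\le v(f)-\tau$ or $J(\pi_f)\ge v(g)+\tau$. By \eqref{eq:tele}, the trajectories expose a Bellman error of $f$ in the first case and of $g$ in the second. The deployment is therefore informative whether or not $\tau$ exceeds the misspecification. Undisputed levels are passed with no deployment at all.

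\noindent\textbf{Algorithmic design.} The wait measures the size of the error, and the audit locates it. An error spread over $m$ layers needs more data than an error in one layer. The audit then pays regret of order $mB$ and makes progress in $m$ lists. Storing data only where it is informative keeps $|\cJ_h|=\tO(d_h)$, which preserves the dependence on $d_h$ and $H$ in \eqref{eq:target}.

\noindent\textbf{Computational efficiency.} The planning step is a nonconvex search, as it is in ELEANOR. Our guarantees are statistical, and we make no claim about running time.

\section{Main results}

Define
\begin{equation}\label{eq:N0}
N_0=(1+\log_2\log_\kappa K)\sum_{h=1}^Hd_h\,(48+4\log_\rho d_h).
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Run Algorithm \ref{alg} on $\cF_{\rm lin}$ with $N=\min\{M,\lfloor N_0\rfloor+1\}$. Then $\Nsw\le N$ on every run. Whatever the value of $\cI$, with probability at least $1-\delta$,
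\[
\Reg(K)\le\rho\cdot\tO\Big(\kappa\sum_{h=1}^Hd_h\sqrt K+\sum_{h=1}^H\sqrt{d_h}\,\cI K\Big).
\]
In particular, the choice $\rho=12+\ln K$, $\kappa=2$ gives the regret bound \eqref{eq:target} with
\[
\Nsw=O\Big(\min\Big\{\sum_{h=1}^Hd_h(\log\log K+\log d_h),\ \sum_{h=1}^Hd_h\frac{\log K}{\log\log K}\Big\}\Big).
\]
\end{theorem}

Section \ref{sec:sketch} outlines the proof and Appendix \ref{app:upper} gives it in full.

\noindent\textbf{Optimal switching cost for large $K$.} \citet[Appendix H]{qw} show that regret $\tO(\sqrt K)$ needs $\Omega(dH\log\log K)$ switches of deterministic policies in linear MDPs. They reduce from the fact that a bandit with $A$ arms needs $\Omega(A\log\log K)$ switches. Their reduction fits the present model. At layer $h$, let a single state offer one action that continues and $d_h-1$ actions that collect a reward and exit. Use one-hot features, and give the exit state the zero feature. Then $\cI=0$, and the problem contains $\sum_h(d_h-1)$ arms. So for fixed $d_h\ge2$ and large $K$, our bound $O(D\log\log K)$ is tight up to a constant, and not knowing $\cI$ costs at most a constant factor in switches.

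\noindent\textbf{Switching cost independent of $K$.} The parameter $\kappa$ does not multiply the misspecification term. Taking $\rho=12$ and $\kappa=K^c$ gives the following.

\begin{corollary}\label{cor:const}
Let $c\in(0,1/2]$ and $K^c\ge2$. Without knowing $\cI$, Algorithm \ref{alg} makes $O(\log(1/c)\sum_hd_h\log(2d_h))$ switches. With probability at least $1-\delta$, its regret is
\[
\tO\Big(\sum_hd_hK^{1/2+c}+\sum_h\sqrt{d_h}\,\cI K\Big).
\]
\end{corollary}

\section{Proof sketch}\label{sec:sketch}

Low inherent Bellman error gives a factorization $\cE_h(g,f)\approx\ip{X_h(g)}{W_h(f)}$ in dimension $d_h$. It also gives an unknown level $\iota$, of order $\varepsilon+\rho\Xi\cI$, at and above which the confidence sets contain a nearly correct hypothesis. The analysis uses the effective level $\bt_i=\max\{\tau_i,\iota\}$, which never increases.

\noindent\textbf{Upper bound of regret.} Epoch $i$ costs $O(m_iB)$ in total, plus $O(\iota)$ per episode. Since $\sum_im_i\le M$, all epochs together cost $O(BM+K\iota)$. An epoch with $\hD_i<\iota$ has an $O(\iota)$-optimal policy. The final commitment is thus safe if such an epoch occurs before the budget runs out. The algorithm need not recognize that epoch.

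\noindent\textbf{Number of epochs.} Until then, the matrix $\ip{X_h(f_j)}{W_h(u_i)}$, indexed by $i,j\in\cJ_h$, is large on the diagonal and small for $j<i$. Such a matrix of rank $d_h$ has $O(d_h\log_\rho(d_hU))$ rows, where $U$ bounds its normalized entries. The trivial bound on $U$ is polynomial in $K$, which leads to $\log K$ switches per dimension.

For linear classes we can do better. The error of $u_i$ at layer $h$ can be isolated, scaled by $\pm1/8$, and backed up to a new hypothesis in the same confidence set. If a nearly optimal policy were strongly correlated with that error, one of the two signs would predict a value far above $V^\star$. A level above $\bt_i$ would then be disputed, contrary to the choice of $\tau_i$. This bounds $U$ independently of $K$ as long as the stored data are precise enough for the current level. Data collected at level $\tau$ remain so down to level $\sqrt{\sigma\tau}$, and $O(\log\log K)$ such ranges cover all levels.

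\section{Extension to low Bellman rank}

Algorithm \ref{alg} never uses the features directly. We now drop linearity and completeness and determine the resulting switching cost.

\subsection{Problem setup}

\begin{assumption}[Approximately low Bellman rank]\label{ass}
There are $\zeta\in[0,1/H]$, maps $X_h,W_h:\cF\to\mathbb R^{d_h}$ and a hypothesis $f^\star\in\cF$ such that, for all $h\in[H]$ and $f,g\in\cF$,
\[
|\cE_h(g,f)-\ip{X_h(g)}{W_h(f)}|\le\zeta,\qquad W_h(f^\star)=0,\qquad|v(f^\star)-V^\star|\le H\zeta.
\]
\end{assumption}

The learner knows $d_h$, but not $\zeta$, $X_h$ or $W_h$. The assumption holds with $\zeta=0$ whenever $Q^\star\in\cF$ and the Q-type Bellman rank at layer $h$ is at most $d_h$ \citep{du,jin}. This includes the linear $Q^\star/V^\star$ model of \citet{du}, which need not be complete. Low inherent Bellman error is also a special case (Lemma \ref{lem:ibe}).

\subsection{Main results under low Bellman rank}

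\begin{theorem}[Upper bound]\label{thm:rank}
Under Assumption \ref{ass}, run Algorithm \ref{alg} with $\kappa=2$ and $N=M$. Then $\Nsw=O(D\log K/\log\rho)$ on every run, and with probability at least $1-\delta$,
\[
\Reg(K)\le\rho\cdot\tO\Big(\sqrt{D(D+L)K}+\sum_{h=1}^H\sqrt{d_h}\,\zeta K\Big).
\]
\end{theorem}

When $L=\tO(D)$ and $\rho=12+\ln K$, this is the bound \eqref{eq:target} with $O(D\log K/\log\log K)$ switches. The next result shows that no algorithm needs substantially fewer.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d,H\ge2$, $K\ge2^{32}$ and $dH\ln K\le R\le K^{1/4}$. There are a class $\cF$ with $\ln|\cF|\le dH\ln K$ and a family of MDPs with the following properties.
\begin{enumerate}
\item In each MDP, $Q^\star\in\cF$ and Assumption \ref{ass} holds with $\zeta=0$ and $d_h=d$. Moreover, $\cT_hf_{h+1}\in\{f'_h:f'\in\cF\}$ for all $f\in\cF$ and $h\in[H]$.
\item For every algorithm that deploys deterministic policies, possibly chosen at random, there is an MDP in the family on which, with probability at least $1/2$,
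\[
\Reg(K)\ge R\sqrt K\qquad\text{or}\qquad\Nsw\ge\Big\lfloor\frac{dH\ln K}{384\ln R}\Big\rfloor.
\]
\end{enumerate}
\end{theorem}

In the hard MDP the first action guesses a secret vector. The transition rescales the error of the guess, so that every wrong guess loses about $R/\sqrt K$. A deployment then reveals $O(\log R)$ bits however long it lasts, while the secret has $\Omega(dH\log K)$ bits. The proof is in Appendix \ref{app:lower}, as is that of the following consequence.

\begin{corollary}[Tight trade-off]\label{cor:tight}
There is an absolute constant $C$ such that the following holds for $d,H\ge2$ and $C(dH\ln K)^4\le R\le K^{1/4}$. Consider all problems that satisfy Assumption \ref{ass} with $\zeta=0$, $d_h=d$ and $\ln|\cF|\le dH\ln K$. The smallest limit on $\Nsw+1$ under which regret below $R\sqrt K$ can be guaranteed with probability $3/4$ is $\Theta(dH\log K/\log R)$.
\end{corollary}

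\section{Conclusion and future work}

The regret bound of \citet{source} can be attained without knowing the inherent Bellman error and with a number of switches doubly logarithmic in $K$. Under low Bellman rank the same regret is possible, but the optimal number of switches grows like $\log K/\log\log K$.

Our bound for linear classes contains the additive term $\sum_hd_h\log d_h$, so it does not match the lower bound when $K$ is polynomial in the dimension. Taking $\rho\ge\max_hd_h^{\,c}$ for a constant $c>0$ removes this term and multiplies the regret by $\rho$. We do not know whether that price is necessary. We have also not tried to improve the dependence of \eqref{eq:target} on $H$, and our lower bound does not cover randomized policies.

\newpage
\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:rank}}\label{app:upper}

Both theorems follow from one statement. It uses the following property of the factorization in Assumption \ref{ass}.

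\begin{definition}[Reflection]\label{def:refl}
The factorization admits reflections if for every $f\in\cF$, $h\in[H]$ and $\chi\in\{-1,1\}$ there is $f'\in\cF$ with $W_h(f')=\chi W_h(f)/8$ and $W_t(f')=0$ for all $t\ne h$.
\end{definition}

\begin{theorem}\label{thm:general}
Algorithm \ref{alg} always has $\Nsw\le N$. Suppose that Assumption \ref{ass} holds, and that either (a) $N\ge M$, or (b) the factorization admits reflections and $N>N_0$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\Reg(K)\le880\,BM+224\,\rho\,\Xi\,\zeta K.
\end{equation}
\end{theorem}

\subsection{Reduction from low inherent Bellman error}

\begin{lemma}\label{lem:ibe}
If $5H\cI\le1$, then $\cF_{\rm lin}$ satisfies Assumption \ref{ass} with $\zeta=5\cI$, and the factorization admits reflections.
\end{lemma}

\begin{proof}
Since $\cB_h$ is compact, each $\theta\in\cB_{h+1}$ has some $\Gamma_h(\theta)\in\cB_h$ with $\|Q_h(\Gamma_h(\theta))-\cT_hQ_{h+1}(\theta)\|_\infty\le\cI$. The maximum over actions is positively homogeneous, so
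\[
\cT_hQ_{h+1}(\theta)=3\,\cT_hQ_{h+1}(\theta/3)-2\,\cT_hQ_{h+1}(0).
\]
For $\theta\in3\cB_{h+1}$, put $T_h(\theta)=3\Gamma_h(\theta/3)-2\Gamma_h(0)\in5\cB_h$. Then
\begin{equation}\label{eq:backup}
\|Q_h(T_h(\theta))-\cT_hQ_{h+1}(\theta)\|_\infty\le5\cI=\zeta.
\end{equation}
For $f$ with parameters $(\theta_h)_h$, define
\[
W_h(f)=\theta_h-T_h(\theta_{h+1})\in8\cB_h,\qquad X_h(g)=\E_{\pi_g}[\phi_h(s_h,a_h)].
\]
Averaging \eqref{eq:backup} under $\pi_g$ gives $|\cE_h(g,f)-\ip{X_h(g)}{W_h(f)}|\le\zeta$.

Now fix $h$ and $w\in\cB_h$. Starting from $\theta_{H+1}=0$, define $\theta_t=T_t(\theta_{t+1})+w\,\one\{t=h\}$. The operator $\cT_t$ is nonexpansive in the supremum norm, so backward induction with \eqref{eq:backup} gives
\[
\|Q_t(\theta_t)-Q_t^\star\|_\infty\le(H-t+1)\zeta+\|Q_h(w)\|_\infty\one\{t\le h\}\le2.
\]
Hence $\theta_t\in3\cB_t$ at each step, and the recursion is well defined. The resulting hypothesis has $W_t=w\,\one\{t=h\}$. The choice $w=0$ gives $f^\star$, and the choice $w=\chi W_h(f)/8$ gives the reflections.
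\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:rank}, given Theorem \ref{thm:general}]
Since $\rho\le K$, we have $M_h=O(d_h\log K/\log\rho)$. Therefore $\Xi=\tO(\sum_h\sqrt{d_h})$ and
\[
BM=\kappa\rho b\sqrt{\lambda MK}=\kappa\rho\cdot\tO\big(\sqrt{D(D+L)K}\big).
\]
Case (a) now gives Theorem \ref{thm:rank}.

For Theorem \ref{thm:main}, suppose first that $5H\cI>1$. Then the regret bound is trivial, because $\Reg(K)\le K\le5\sum_h\sqrt{d_h}\,\cI K$. Otherwise Lemma \ref{lem:ibe} applies, $L=\tO(D)$, and the chosen $N$ satisfies (a) or (b). Finally, for $\rho=12+\ln K$ and $\kappa=2$ we have $1+\log_2\log_2K=O(\ln\rho)$. Thus $N_0=O(\sum_hd_h(\log\log K+\log d_h))$ and $M=O(D\log K/\log\log K)$.
\end{proof}

\subsection{Analysis of one epoch}

For the rest of Appendix \ref{app:upper} we work under Assumption \ref{ass} and on the event of Lemma \ref{lem:conc}, which has probability at least $1-\delta$. Let $\iota$ be the smallest level that is at least $16\rho\Xi\zeta$. Since $\Xi\ge H$,
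\begin{equation}\label{eq:iota}
\max\{\varepsilon,H\zeta\}\le\iota\le\varepsilon+32\rho\Xi\zeta.
\end{equation}
Every finished wait has $\sigma\le\varepsilon\le\hD_i\le4$. The parameters satisfy $\sigma B=64\rho^2b^2\lambda$. So an audit of length $n=\lceil mB/\hD_i\rceil$ has
\begin{equation}\label{eq:noise}
\frac{b_h}{\sqrt n}\le\frac{b_h}{8b\sqrt{\lambda m}}\cdot\frac{(\sigma\hD_i)^{1/2}}{\rho}\le\frac{\omega_{h,m}(\sigma\hD_i)^{1/2}}{\rho}\le\frac{\omega_{h,m}\hD_i}{\rho}.
\end{equation}
Write $Y_h(f)=(\ip{X_h(f_j)}{W_h(f)})_{j\in\cJ_h}$.

\begin{lemma}[Estimation]\label{lem:est}
At all times, $\|\hE_h(f)-Y_h(f)\|_{h,\tau}\le1$ for all $h$, all $f\in\cF$ and all levels $\tau\ge\iota$. In particular, $f^\star\in\cC(\iota)$.
\end{lemma}

\begin{proof}
For $j\in\cJ_h$, let $n_j$ be the length of audit $j$, and put $\gamma_j=\omega_{h,m_j}\max\{\tau,(\sigma\hD_j)^{1/2}\}/\rho$. By \eqref{eq:noise}, $\gamma_j\ge b_h/\sqrt{n_j}$. The audits in $\cJ_h$ are at most $M_h$ disjoint intervals of episodes, and each uses one policy. So \eqref{eq:conc2} gives
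\[
\sum_{j\in\cJ_h}\gamma_j^{-2}\big(\hE_{h,j}(f)-\cE_h(f_j,f)\big)^2\le\frac14.
\]
Also $\gamma_j\ge\sqrt{M_h}\,\iota/(8\rho\Xi)\ge2\sqrt{M_h}\,\zeta$, so
\[
\sum_{j\in\cJ_h}\gamma_j^{-2}\big(\cE_h(f_j,f)-\ip{X_h(f_j)}{W_h(f)}\big)^2\le\frac14.
\]
The triangle inequality proves the first claim. The second follows from $Y_h(f^\star)=0$.
\end{proof}

Let $\cC_i(\tau)$ be the confidence set at the start of epoch $i$, and define
\[
\bt_i=\max\{\tau_i,\iota\},\qquad J_i=J(\pi_{f_i}),\qquad\Delta_i=\max\{v(f_i)-J_i,\ J_i-v(g_i)\}\ge0.
\]

\begin{lemma}[Planning]\label{lem:plan}
The sequence $\bt_i$ is nonincreasing. We have $\bt_i\le\max\{\Delta_i,\iota\}$, and also $\bt_i\le\max\{\hD_i,\iota\}$ if the wait finishes. Every $f\in\cC_i(\bt_i)$ satisfies $|v(f)-V^\star|\le5\bt_i$. Consequently,
\begin{equation}\label{eq:gap}
V^\star-J_i\le5\bt_i+\Delta_i.
\end{equation}
\end{lemma}

\begin{proof}
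If no level is disputed, then $\tau_i\le\iota$ because $\cC_i(\iota)$ is nonempty, and so $\bt_i=\iota$. The set of disputed levels can only shrink over time. These two facts give monotonicity. If some level is disputed, then both $\Delta_i$ and $\hD_i$ are at least $(v(f_i)-v(g_i))/2\ge\tau_i$. This gives the two upper bounds on $\bt_i$.

The level $2\bt_i$ is not disputed at the start of epoch $i$. Its confidence set contains $f^\star$ and all of $\cC_i(\bt_i)$. Hence $f\in\cC_i(\bt_i)$ implies $|v(f)-V^\star|\le4\bt_i+H\zeta\le5\bt_i$. Apply this to $f_i$ and use $v(f_i)-J_i\le\Delta_i$ to obtain \eqref{eq:gap}.
\end{proof}

\begin{lemma}[Wait and audit]\label{lem:audit}
If the wait of epoch $i$ finishes, then $\Delta_i\le\frac54\hD_i$. Unless the episodes run out, the audit then finds some $m$ with $|S_m|\ge m$.
\end{lemma}

\begin{proof}
Let $n$ be the length of the wait. By \eqref{eq:conc1}, its average return is within $B/(4n)\le\hD_i/4$ of $J_i$. This proves the first claim. It also shows that $v(u_i)-J_i\ge\frac34\hD_i$ if the first sum attains the maximum, and that $v(u_i)-J_i\le-\frac34\hD_i$ otherwise. Use the equality in \eqref{eq:tele} in the first case and the inequality in the second. In both cases,
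\begin{equation}\label{eq:large}
\sum_h|\cE_h(f_i,u_i)|\ge\tfrac34\hD_i.
\end{equation}

Suppose that $|S_m|<m$ for every $m\in[H]$. For $m=H,\dots,1$, choose a layer $h_m$ outside $S_m\cup\{h_{m+1},\dots,h_H\}$. This is possible because that set has at most $H-1$ elements. The layers $h_1,\dots,h_H$ form a permutation of $[H]$.

Apply \eqref{eq:conc2} to the single interval formed by the audit at stage $m$, and use \eqref{eq:noise}. Since $h_m\notin S_m$,
\[
|\cE_{h_m}(f_i,u_i)|\le\Big(1+\frac1{2\rho}\Big)\omega_{h_m,m}\hD_i\le\frac{25}{24}\,\omega_{h_m,m}\hD_i.
\]
By Cauchy--Schwarz, $\sum_mb_{h_m}/\sqrt m\le b\sqrt\lambda$. Therefore $\sum_m\omega_{h_m,m}\le(1+1+2)/8=1/2$. Summing over $m$ gives $\sum_h|\cE_h(f_i,u_i)|\le\frac{25}{48}\hD_i$, which contradicts \eqref{eq:large}.
\end{proof}

\subsection{Bound on the number of epochs}

\begin{lemma}\label{lem:count}
Suppose that every epoch completed so far has $\hD_j\ge\iota$.
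\begin{enumerate}
\item[(a)] We have $|\cJ_h|<M_h$ for all $h$, and fewer than $M$ epochs have been completed.
\item[(b)] If the factorization admits reflections, at most $N_0$ epochs have been completed.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:plan}, every completed epoch has $\bt_j\le\hD_j$. Fix a layer $h$. For $i,j\in\cJ_h$, put
\[
x_j=\frac{\rho\,X_h(f_j)}{\omega_{h,m_j}\hD_j},\qquad w_i=W_h(u_i).
\]
The storage rule gives $|\hE_{h,i}(u_i)|\ge\omega_{h,m_i}\hD_i$. Coordinate $i$ of Lemma \ref{lem:est} at level $\iota$ gives $|\hE_{h,i}(u_i)-\ip{X_h(f_i)}{w_i}|\le\omega_{h,m_i}\hD_i/\rho$. Hence
\begin{equation}\label{eq:diag}
|\ip{x_i}{w_i}|\ge\rho-1.
\end{equation}
Since $u_i\in\cC_i(\bt_i)$, Lemma \ref{lem:est} also gives $\|Y_h(u_i)\|_{h,\bt_i}\le3$ at the start of epoch $i$. That is,
\begin{equation}\label{eq:past}
\sum_{j\in\cJ_h,\ j<i}\Bigg(\frac{\hD_j}{\max\{\bt_i,(\sigma\hD_j)^{1/2}\}}\Bigg)^2\ip{x_j}{w_i}^2\le9.
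\end{equation}

\emph{Part (a).} The fraction in \eqref{eq:past} is at least $1$, because $\bt_i\le\bt_j\le\hD_j$ and $\sigma\le\hD_j$. By \eqref{eq:noise}, $\rho/(\omega_{h,m_j}\hD_j)\le\sqrt K/b_h\le\sqrt K/8$. Also $|\ip{X_h(f_j)}{w_i}|\le7+\zeta\le8$. So $|\ip{x_j}{w_i}|\le\sqrt K$ for all $i,j$. Lemma \ref{lem:det} and $|\cJ_h|\le K$ now give
\[
|\cJ_h|\le d_h\log_\rho(1+K^2)<M_h.
\]
By Lemma \ref{lem:audit}, each completed epoch belongs to some list. This proves (a).

\emph{Part (b).} For integers $l\ge1$ and $p\ge0$, let group $(l,p)$ consist of the completed epochs with
\[
\kappa^{2^l}\le\bt_i/\sigma<\kappa^{2^{l+1}},\qquad2^p\le m_i<2^{p+1}.
\]
Every completed epoch is in a group, since $\bt_i\ge\varepsilon=\kappa^2\sigma$. Moreover $\sigma\ge64/(\kappa\sqrt K)$ and $\bt_i\le4$, so $\bt_i/\sigma\le K^2$. Thus only the values $l\le1+\log_2\log_\kappa K$ occur.

Fix a group, and consider those of its members that lie in $\cJ_h$. We check the hypotheses of Lemma \ref{lem:det} for the rescaled vectors
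\[
x_j'=\bt_jx_j,\qquad w_i'=w_i/\bt_i.
\]
The diagonal bound \eqref{eq:diag} is unchanged.

\emph{Entries with $j<i$.} Membership in the same group implies $\sigma\bt_j\le\bt_i^2$. Together with $\hD_j/\bt_j\ge1$, this gives
\[
\max\{\bt_i,(\sigma\hD_j)^{1/2}\}\le\bt_i\hD_j/\bt_j.
\]
The fraction in \eqref{eq:past} is therefore at least $\bt_j/\bt_i$, and so $\sum_{j<i}\ip{x_j'}{w_i'}^2\le9$. In particular, each of these entries is at most $3$ in absolute value.

\emph{Entries with $j\ge i$.} Let $f'$ be the reflection of $u_i$ at layer $h$, with the sign chosen so that $\ip{X_h(f_j)}{W_h(f')}=|\ip{X_h(f_j)}{w_i}|/8$. At the start of epoch $i$ we have $\|Y_h(f')\|_{h,\bt_i}\le3/8$, and $Y_t(f')=0$ for $t\ne h$. By Lemma \ref{lem:est}, $f'\in\cC_i(\bt_i)$. By Lemma \ref{lem:plan}, $v(f')\le V^\star+5\bt_i$. Using \eqref{eq:tele}, \eqref{eq:gap} and Lemma \ref{lem:audit},
\[
\tfrac18|\ip{X_h(f_j)}{w_i}|-H\zeta\le\sum_t\cE_t(f_j,f')\le v(f')-J_j\le5\bt_i+5\bt_j+\tfrac54\hD_j.
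\]
Now $H\zeta\le\bt_i$, $\bt_j\le\hD_j$ and $\bt_j\le\bt_i$. Hence
\[
|\ip{X_h(f_j)}{w_i}|\le48\bt_i+56\hD_j\le104\,\bt_i\hD_j/\bt_j.
\]
Since $\omega_{h,m_j}\ge1/(8m_j^2)$ and $\rho\ge12$, we obtain
\[
|\ip{x_j'}{w_i'}|\le832\rho\,m_j^2\le3328\rho\,4^p\le\rho^{p+5}.
\]

\emph{Counting.} Let $n_h$ be the number of members of the group in $\cJ_h$. If $n_h\ge1$, Lemma \ref{lem:det} gives $\rho^{n_h}\le(2n_h\rho^{2p+10})^{d_h}$. With $t=n_h/d_h$, this reads
\[
t\ln\rho\le\ln(2t)+\ln d_h+(2p+10)\ln\rho.
\]
Because $\ln(2t)\le t\le\frac t2\ln\rho$, we get $n_h\le d_h(4p+20+2\log_\rho d_h)$.

Each member of the group lies in at least $2^p$ lists, so the group has at most $2^{-p}\sum_hn_h$ members. Summing over $p\ge0$ gives at most $\sum_hd_h(48+4\log_\rho d_h)$ epochs for each $l$. Summing over $l$ gives \eqref{eq:N0}.
\end{proof}

\subsection{Proof of switching cost and regret bounds}

\begin{proof}[Proof of Theorem \ref{thm:general}]
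The policy can change only when an epoch ends, and there are at most $N$ epochs. So $\Nsw\le N$ on every run.

\emph{Regret of the commitment.} Suppose that the algorithm commits. Then $N$ epochs have been completed, or some list is full. In case (a) or (b), Lemma \ref{lem:count} shows that some completed epoch has $\hD_j<\iota$. The selected epoch minimizes $\hD_j$, so it has this property too. Lemmas \ref{lem:plan} and \ref{lem:audit} give $\bt_j=\iota$ and $V^\star-J_j\le5\iota+\frac54\iota\le7\iota$.

\emph{Regret of the epochs.} By Lemma \ref{lem:plan}, each episode of epoch $i$ has regret at most $6\Delta_i+5\iota$. The statistic $Z_i$ increases by at most $4$ per episode, and $B\ge7$. So by \eqref{eq:conc1}, a wait of length $n$, finished or not, satisfies
\[
n\Delta_i\le Z_i(n)+B/4\le n\varepsilon+B+4+B/4\le n\varepsilon+2B.
\]
An audit of length $n'$ that goes no further than stage $m$ satisfies
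\[
n'\Delta_i\le\tfrac54(mB+4)\le2mB.
\]
Apart from the terms $n\varepsilon$, a completed epoch thus contributes at most $4m_iB$, and $\sum_im_i=\sum_h|\cJ_h|\le M$. At most one epoch is unfinished, and it contributes at most $4HB\le4MB$. The sum of $\Delta_i$ over all episodes in all epochs is therefore at most $K\varepsilon+8BM=72BM$.

Combining the two parts with \eqref{eq:iota},
\[
\Reg(K)\le432BM+7K\iota\le880BM+224\rho\Xi\zeta K.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Set
\[
p=(H-1)\lfloor d/2\rfloor,\qquad q=\lfloor K^{1/8}/2\rfloor,\qquad\eta=R/\sqrt K.
\]
The hypotheses give $dH/6\le p\le dH/2$, $q\ge K^{1/16}$, $\eta\le1/16$ and $\eta q^2\le1/4$. Assign to each $j\in[p]$ a layer $h(j)\in\{2,\dots,H\}$, using each layer $\lfloor d/2\rfloor$ times.

\noindent\textbf{The MDPs.} There is one MDP $\cM_y$ for each secret $y\in[q]^p$. The actions are the vectors in $[q]^p$ and one further action, \textsf{accept}. The states are $s_1$, $\top$, $\bot$ and the triples $(j,x,c)$, where $j\in[p]$, $x\in[q]$ and $c\in[q]$ is a power of two.
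\begin{itemize}
\item At layer $1$, state $s_1$ gives no reward. The action $y$ leads to $\top$, and \textsf{accept} leads to $\bot$. Any other vector $a$ leads to $(j,a_j,c)$, where $j$ is the first index with $a_j\ne y_j$ and $c\le|a_j-y_j|<2c$.
\item At layers $2\le h<h(j)$, the state $(j,x,c)$ is unchanged and gives no reward.
\item At layer $h(j)$, the state $(j,x,c)$ gives a Bernoulli reward and leads to $\bot$. The mean is $\frac12-\eta(x-y_j)^2/c^2$ for \textsf{accept}, and $\frac12\one\{a=y\}$ for a vector $a$.
\item At layer $2$, the state $\top$ gives a Bernoulli reward of mean $\frac12$ and leads to $\bot$.
\item In all other cases the reward is zero and the next state is $\bot$.
\end{itemize}
Each episode has return $0$ or $1$.

\noindent\textbf{The class.} Let $f^u$ be the optimal action-value function of $\cM_u$, and let $\cF=\{f^u:u\in[q]^p\}$. Then $\ln|\cF|=p\ln q\le dH\ln K$. The policy attached to $f^u$ accepts at the states $(j,x,c)$ with $x=u_j$ and plays $u$ elsewhere. It is greedy for $f^u$.

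\begin{proof}[Proof of part 1]
The optimal state values are the same in all the MDPs. They equal $\frac12$ in the first four cases above and $0$ in the last. Hence, in $\cM_y$, we have $\cT_hf^u_{h+1}=f^y_h$ for all $u$ and $h$. This proves closure under backups. It also shows that $\cE_h(f^g,f^u)$ is the mean of $f^u_h-f^y_h$ under the policy of $f^g$.

The functions $f^u$ and $f^y$ differ only at states $(j,x,c)$ in layer $h(j)$. If $g=y$, no such state is visited and all errors vanish. If $g\ne y$, the policy reaches a state $(j,g_j,c)$, where $j$ and $c$ depend only on $g$ and $y$, and it accepts there. The error vanishes at all layers other than $h(j)$, and
\[
\cE_{h(j)}(f^g,f^u)=\frac\eta{c^2}\big((g_j-y_j)^2-(g_j-u_j)^2\big)=\frac\eta{c^2}\big(2(g_j-y_j)(u_j-y_j)-(u_j-y_j)^2\big).
\]
Thus $\cE_h(f^g,f^u)$ is a linear function of
\[
W_h(f^u)=\big(u_j-y_j,\ (u_j-y_j)^2\big)_{j:\,h(j)=h},
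\]
with coefficients that do not depend on $u$. This vector has at most $d$ coordinates and vanishes at $u=y$. So Assumption \ref{ass} holds with $\zeta=0$ and $f^\star=f^y$.
\end{proof}

\begin{proof}[Proof of part 2]
Fix a deterministic policy $\pi$. As $y$ varies, its second state takes at most
\[
\nu:=1+p(1+\lfloor\log_2q\rfloor)\le dH\ln K\le R
\]
values. Say that $\pi$ \emph{solves} $y$ if, in $\cM_y$, it plays $y$ at layer $1$ or at the layer $h(j)$ of the triple it reaches. Each possible second state accounts for at most one solved secret, so $\pi$ solves at most $\nu$ secrets. If $\pi$ does not solve $y$, its value in $\cM_y$ is at most $\frac12-\eta$, whereas $V^\star=\frac12$.

Whenever the algorithm begins a deployment, give it the outcome $o$ of $K$ independent episodes of that policy. This outcome consists of the second state and $K$ return bits. It suffices to simulate the whole deployment. Write $P_y(o\mid\pi)$ for its law.

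We bound the sum of maximal likelihoods, a quantity introduced by \citet{shtarkov}. Fix the second state. If $\pi$ accepts at the resulting triple, the mean return lies in $[\frac12-4\eta,\frac12-\eta]$ for every $y$ that produces this state. By Lemma \ref{lem:bern}, the maximal likelihoods of the bit strings then sum to at most $1+7\eta\sqrt K=1+7R$. In every other case the mean is $0$ or $\frac12$, and the sum is at most $2$. Therefore
\begin{equation}\label{eq:leak}
\sum_o\max_yP_y(o\mid\pi)\le Z:=\nu(2+7R)\le R^3.
\end{equation}

Let $n=\lfloor dH\ln K/(384\ln R)\rfloor$. We may assume $n\ge1$. Draw $y$ uniformly, and condition on the internal randomness of the algorithm. Its $i$-th deployed policy $\pi^{(i)}$ is then a function of $o_1,\dots,o_{i-1}$; define it arbitrarily if the run has ended. Applying \eqref{eq:leak} once for each outcome,
\[
\Pr(\pi^{(i)}\text{ solves }y)\le\frac\nu{q^p}\sum_{o_1,\dots,o_{i-1}}\ \prod_{t<i}\max_{y'}P_{y'}(o_t\mid\pi^{(t)})\le\frac{\nu Z^{i-1}}{q^p}.
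\]
Since $Z\ge2\nu\ge2$, these probabilities sum over $i\le n$ to at most $Z^n/q^p$. Moreover,
\[
Z^n\le R^{3n}\le\tfrac12R^{4n}\le\tfrac12K^{dH/96}\le\tfrac12q^p.
\]
So with probability at least $1/2$, none of the first $n$ policies solves $y$. The same holds for some fixed $y$, by averaging. On this event, either $\Nsw\ge n$, or every episode loses at least $\eta$ and $\Reg(K)\ge K\eta=R\sqrt K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
For $C\ge1$ the hypotheses imply those of Theorem \ref{thm:lower}, which gives the lower bound. For the upper bound, run Algorithm \ref{alg} with $\rho=\sqrt R$, $\kappa=2$, $\delta=1/4$, $\ell_h=dH\ln K$ and $N=M=O(dH\log K/\log R)$. Both $b^2$ and $\lambda M$ are $O((dH\ln K)^2)$. By \eqref{eq:explicit}, the regret is $O(\sqrt R\,(dH\ln K)^2\sqrt K)$. This is below $R\sqrt K$ when $C$ is large enough.
\end{proof}

\section{Assisting technical lemmas}

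\begin{lemma}[Concentration]\label{lem:conc}
Let $G^k$ and $z_h^k(f)$ be the return and the residual in episode $k$, and put $\xi_h^k(f)=z_h^k(f)-\E_{\pi_k}[z_h(f)]$. With probability at least $1-\delta$, both of the following hold. For every interval $I\subseteq[K]$,
\begin{equation}\label{eq:conc1}
\Big|\sum_{k\in I}\big(G^k-J(\pi_k)\big)\Big|\le B/4.
\end{equation}
For all $h$, all $f\in\cF$, and all disjoint nonempty intervals $I_1,\dots,I_n\subseteq[K]$ with $n\le M_h$,
\begin{equation}\label{eq:conc2}
\sum_{j=1}^n\frac1{|I_j|}\Big(\sum_{k\in I_j}\xi_h^k(f)\Big)^2\le b_h^2/4.
\end{equation}
\end{lemma}

\begin{proof}
By the Azuma--Hoeffding inequality, \eqref{eq:conc1} fails for a fixed interval with probability at most $2e^{-B^2/(8K)}$. We have $B^2/K\ge b^2/M\ge44^2\ln(20K^2H/\delta)$. A union bound over at most $K^2$ intervals gives failure probability at most $\delta/2$.

For \eqref{eq:conc2}, fix $h$, $f$, the intervals, and a unit vector $\alpha\in\mathbb R^n$. Let $\Psi(f)\in\mathbb R^n$ have coordinates $|I_j|^{-1/2}\sum_{k\in I_j}\xi_h^k(f)$. The $\xi_h^k(f)$ are martingale differences, each with conditional range of length at most $14$. Their coefficients in $\ip\alpha{\Psi(f)}$ have squares summing to $1$. With $\beta_h=(b_h/44)^2\ge1$, the same inequality gives
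\[
\Pr\big(\ip\alpha{\Psi(f)}>\sqrt{98\beta_h}\big)\le e^{-\beta_h}.
\]
Take a union bound over the intervals, over $f$ in the cover defining $\ell_h$, and over $\alpha$ in a $\frac12$-net of the unit sphere of size at most $5^n$. The number of choices is at most
\[
e^{\ell_h}\sum_{n=1}^{M_h}(5K^2)^n\le e^{\ell_h}(10K^2)^{M_h}.
\]
The failure probability for layer $h$ is thus at most $\delta/(2H)$. Outside this event, $\|\Psi(f)\|_2\le2\sqrt{98\beta_h}$ for every $f$ in the cover. Passing to an arbitrary $f$ changes each $\xi_h^k$ by at most $2/K$, and so changes $\|\Psi(f)\|_2$ by at most $2/\sqrt K$. Hence $\|\Psi(f)\|_2\le22\sqrt{\beta_h}=b_h/2$.
\end{proof}

The next lemma is the usual determinant argument \citep{abbasi}. Its regularizer is chosen so that only inner products, and no norms, need to be bounded.

\begin{lemma}[Length of a triangular sequence]\label{lem:det}
Let $\rho\ge12$ and $x_1,\dots,x_n,w_1,\dots,w_n\in\mathbb R^d$. Suppose that, for every $i$,
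\[
|\ip{x_i}{w_i}|\ge\rho-1,\qquad\sum_{j<i}\ip{x_j}{w_i}^2\le9,\qquad\max_j|\ip{x_j}{w_i}|\le U.
\]
Then $\rho^n\le(1+nU^2)^d$.
\end{lemma}

\begin{proof}
Assume $n\ge1$. Projecting the $w_i$ onto the span of the $x_j$ changes no inner product above, so we work in that span. Define
\[
\Lambda_0=\frac1{nU^2}\sum_{j=1}^nx_jx_j^\top,\qquad\Lambda_i=\Lambda_{i-1}+x_ix_i^\top.
\]
These matrices are positive definite on the span, and $\|w_i\|_{\Lambda_{i-1}}^2\le1+9$. By Cauchy--Schwarz, $\|x_i\|^2_{\Lambda_{i-1}^{-1}}\ge(\rho-1)^2/10\ge\rho$. Thus $\det\Lambda_i\ge\rho\det\Lambda_{i-1}$. The claim follows because $\Lambda_n=(1+nU^2)\Lambda_0$ and the span has dimension at most $d$.
\end{proof}

\begin{lemma}[Bernoulli likelihoods]\label{lem:bern}
Let $P_\mu$ be the law of $K$ independent Bernoulli variables with mean $\mu$. For a closed interval $I\subseteq[\frac14,\frac12]$ of length $|I|$,
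\[
\sum_{o\in\{0,1\}^K}\max_{\mu\in I}P_\mu(o)\le1+\tfrac73|I|\sqrt K.
\]
\end{lemma}

\begin{proof}
Fix $\mu_0\in I$. Then $\max_{\mu\in I}P_\mu(o)\le P_{\mu_0}(o)+\int_I|\partial_\mu P_\mu(o)|\,d\mu$. By Cauchy--Schwarz,
\[
\sum_o|\partial_\mu P_\mu(o)|\le\Big(\E_\mu\big[(\partial_\mu\ln P_\mu)^2\big]\Big)^{1/2}=\sqrt{\frac K{\mu(1-\mu)}}\le\sqrt{\frac{16K}3}\le\frac73\sqrt K.
\]
Summing over $o$ and integrating over $I$ completes the proof.
\end{proof}

\end{document}
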